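# Optimal operation in transient average constrained economic MPC: a roots-of-unity test and conditions for period locking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability theory of economic model predictive control (MPC) with constraints on averages over $T$ consecutive steps rests on a dissipativity condition that does not depend on $T$. We show that this standard condition is not necessary and give exact conditions for smooth nonlinear systems. At a regular interior steady-state with positive multipliers, local optimality with quadratic growth is equivalent to a condition on the zero dynamics and a strict frequency inequality at the nontrivial $T$-th roots of unity.

The main results are global and uniform in $T$. They concern small perturbations of a problem that has such a steady-state, satisfies the zero dynamics condition, and satisfies the standard condition with a smooth storage function. The perturbation may destroy the standard condition, but optimal operation is exactly $T$-periodic for every $T$. Under quartic dissipation and a non-resonance condition, the steady-state is globally optimal if and only if the non-strict frequency inequality holds. Periodicity also holds without a smallness assumption for stably invertible systems whose constrained output has a high enough price. In these cases, economic MPC with a terminal constraint converges to the set of optimal orbits.

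## 1. Introduction

**Motivation:** A transient average constraint limits the mean of an auxiliary output over every window of $T$ consecutive steps. An economic MPC (EMPC) scheme should find the best operating regime compatible with this limit. The available stability results assume a dissipation inequality with a constant multiplier, in which $T$ does not occur. This inequality certifies the steady-state against oscillations of every frequency, including those that the window suppresses. Two basic questions remain. For which windows is steady-state operation optimal? And what is optimal when it is not?

**Related work:** Dissipativity with a constant multiplier was used by Angeli et al. (2012) for asymptotic average constraints. Müller et al. (2014) introduced transient average constraints and proved convergence under the same condition. Rosenfelder et al. (2020) kept this condition, removed the terminal constraints, and worked with an extended state that stores past outputs. We adopt their setting.

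Converse theorems (Müller et al., 2015) derive a storage function from optimal steady-state operation and controllability, but do not decide whether the steady-state is optimal. EMPC for periodic operation (Müller and Grüne, 2016; Zanon et al., 2017; Mair et al., 2026) assumes that some periodic orbit is optimal. The classical $\pi$-test (Bittanti et al., 1973; Bernstein and Gilbert, 1980) detects profitable small oscillations when averages are taken over a freely chosen period. Local storage functions for active pointwise constraints were constructed by Zanon et al. (2016).

**Contribution:**

1. At a regular interior steady-state with positive multipliers, we characterize local optimality with quadratic growth by a frequency test (Thm. 1). Apart from the zero dynamics, only the $T$-th roots of unity matter. This step uses classical tools.
2. The main result is *period locking* (Thm. 2). Near a regular problem that satisfies the zero dynamics condition and the standard condition with smooth storage, no feasible trajectory outperforms the best $T$-periodic orbit. The admissible perturbation does not depend on $T$, and the competing trajectories range over the whole constraint set.
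3. Under quartic dissipation and non-resonance, the frequency test for these perturbed problems is necessary and sufficient for global steady-state optimality, and for strict dissipativity of the extended system at the steady-state (Thm. 3).
4. Locking also holds for stably invertible systems above an explicit price that does not depend on $T$ (Thm. 4). As a consequence, any finite nonempty set closed under taking divisors can be the set of windows for which a steady-state is optimal.

The mechanism is that every departure of the output from period $T$ leaves part of the budget unused. We close each window of a trajectory into a periodic orbit and show that the value of the unused budget pays for all these closings.

**Outline:** Section 2 states the problem and Section 3 gives the local test. Section 4 proves locking and Section 5 the global test. Section 6 treats high prices and Section 7 the closed loop. An example and the conclusion follow.

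**Notation:** We write $|\cdot|$ for the Euclidean norm, $s^-$ for the componentwise negative part, and $\mathbb S$ for the unit circle. Vector inequalities are componentwise, and smooth means $C^\infty$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero. Periods need not be minimal. For periodic sequences, sums, inner products and norms $\|\cdot\|_q$ are taken over one period, without normalization.

A $C^1$ matrix function $S$ on $\mathbb S$, called a *symbol*, acts on periodic sequences by $v\zeta^k\mapsto S(\zeta)v\zeta^k$. This is a convolution with the Fourier coefficients of $S$. Young's and Carlson's inequalities give

$$\|Sz\|_q\le C\big(\|S\|_{L^2}+\|S\|_{L^2}^{1/2}\|S'\|_{L^2}^{1/2}\big)\|z\|_q,\qquad 1\le q\le\infty, \tag{1}$$

with $C$ independent of the period.

## 2. Preliminaries and problem setup

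**Problem Setup:** Consider the system

$$x_{k+1}=f(z_k),\qquad z_k=(x_k,u_k)\in\mathbb Z\subset\mathbb R^n\times\mathbb R^m,$$

with stage cost $\ell(z_k)$ and auxiliary output $y_k=h(z_k)\in\mathbb R^p$. A trajectory is *feasible* if all its *slacks* are nonnegative:

$$s_k:=-\sum_{j=k}^{k+T-1}y_j\ge0,\qquad k\ge0. \tag{2}$$

Whatever their sign, the slacks satisfy

$$y_{k+T}-y_k=s_k-s_{k+1}. \tag{3}$$

**Assumption 1.** The set $\mathbb Z$ is compact, the maps $f,\ell,h$ are smooth on $\mathbb R^{n+m}$, and there is a feasible steady-state $z_s=(x_s,u_s)$.

This assumption is in force throughout. The *standard condition* (Rosenfelder et al., 2020, Ass. 2) asks for a continuous $\lambda$, a multiplier $\bar\lambda\ge0$ and $\rho\in\mathcal K_\infty$ such that

$$\ell(z)-\ell(z_s)+\bar\lambda^\top h(z)+\lambda(x)-\lambda(f(z))\ge\rho(|z-z_s|),\qquad z\in\mathbb Z. \tag{4}$$

**Definitions:** A $T$-periodic orbit in $\mathbb Z$ is feasible if and only if its outputs have a nonpositive sum. We call it *tight* if this sum is zero. Let $\ell_T$ be the least average cost of a feasible $T$-periodic orbit. The minimum exists by compactness, and we call the minimizers *optimal orbits*.

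**Definition 1.** The system is *optimally operated at* $z_s$ if every feasible trajectory satisfies
$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\ell(z_k)\ge\ell(z_s).$$
It is *locked* if this lower limit is always at least $\ell_T$, and every feasible periodic orbit with average cost $\ell_T$ is $T$-periodic.

Condition (4) implies optimal operation at $z_s$ for all $T$ at once. To obtain a condition that depends on $T$, let $\xi=(x,H_1,\dots,H_{T-1})$ store the past outputs, oldest first. Set

$$F(\xi,u):=(f(z),H_2,\dots,H_{T-1},h(z)),\qquad s(\xi,u):=-h(z)-\sum_iH_i,$$

and $\mathbb Z_T:=\{(\xi,u):z\in\mathbb Z,\ s(\xi,u)\ge0\}$. For $T=1$, we have $\xi=x$ and $F=f$. Let $\xi_s$ be the extended steady-state. Let $\mathcal O_T$ be the compact set of pairs $(\xi,u)$ that occur along optimal orbits.

**Definition 2.** The system is *strictly $T$-dissipative* if there are a Lipschitz function $\theta$ and $\rho_T\in\mathcal K_\infty$ such that, on $\mathbb Z_T$,

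$$\theta(F(\xi,u))-\theta(\xi)\le\ell(z)-\ell_T-\rho_T\big(\operatorname{dist}((\xi,u),\mathcal O_T)\big). \tag{5}$$

It is strictly $T$-dissipative *at* $z_s$ if, in addition, $\mathcal O_T=\{(\xi_s,u_s)\}$.

Summing (5) shows that no feasible trajectory has average cost below $\ell_T$.

We also use periodic sequences $z$ that violate the dynamics. Their *defects* and outputs are collected in

$$\Phi(z):=(d,y),\qquad d_k:=f(z_k)-x_{k+1},\quad y_k:=h(z_k).$$

Their slacks are defined by the sum in (2) and may be negative.

## 3. Local frequency test

**Assumption 2.** The steady-state $z_s$ is interior to $\mathbb Z$, and $h(z_s)=0$. There are $\nu\in\mathbb R^n$ and $\bar\lambda>0$ such that

$$L(z):=\ell(z)+\bar\lambda^\top h(z)+\nu^\top(x-f(z))$$

is stationary at $z_s$. With $[A\ B]:=Df(z_s)$, $G:=Dh(z_s)$ and $R_1(\zeta):=[A-\zeta I\ \ B]$, the matrix

$$R(\zeta):=\begin{bmatrix}R_1(\zeta)\\G\end{bmatrix}$$

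has full row rank for every $\zeta\in\mathbb S$.

This is what we mean by a regular interior steady-state with positive multipliers. We normalize $z_s=0$ and $\ell(0)=0$, and put $M:=\nabla^2L(0)$. The test consists of two conditions on complex subspaces:

- **(Z)** $M$ is positive definite on $\ker R(\zeta)$ for every $\zeta\in\mathbb S$.
- **(F$_T$)** $M$ is positive semidefinite on $\ker R_1(\zeta)$ whenever $\zeta^T=1$ and $\zeta\ne1$.

We write (F$_T^+$) for the second condition with "definite" in place of "semidefinite". Condition (Z) concerns oscillations that are invisible in $h$. It does not depend on $T$ and is void if $p=m$.

**Theorem 1.** *Let Ass. 2 hold and let $T\ge1$. The following are equivalent.*

*(a) For some $c>0$, every feasible trajectory in some fixed neighborhood of $0$ satisfies $\liminf_K\frac1K\sum_{k<K}(\ell(z_k)-c|z_k|^2)\ge0$.*

*(b) There are $c>0$ and a polynomial $\theta$ of degree at most two such that $\theta(F(\xi,u))-\theta(\xi)\le\ell(z)-c|(\xi,u)|^2$ for all $(\xi,u)\in\mathbb Z_T$ near $0$.*

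*(c) Conditions (Z) and (F$_T^+$) hold.*

*Proof.* Summation shows that (b) implies (a).

*Part I: (a) implies (c).* On $K$-periodic sequences, $D\Phi(0)$ has symbol $R$ and is therefore onto. Near $0$, the $K$-periodic orbits with $y\equiv0$ thus form a manifold. These orbits are feasible and satisfy $\sum\ell=\sum L$.

If $\zeta^K=1$ and $v\in\ker R(\zeta)$, the real and imaginary parts of $v\zeta^k$ are tangent to this manifold. Expand the inequality in (a) along curves with these two tangents and add the results. This gives $v^*Mv\ge2c|v|^2$. Roots of unity are dense in $\mathbb S$ and $\ker R(\zeta)$ depends continuously on $\zeta$, so (Z) follows.

The tight $T$-periodic orbits also form a manifold near $0$ on which $\sum\ell=\sum L$. Its tangent space contains the real and imaginary parts of $v\zeta^k$ whenever $v\in\ker R_1(\zeta)$, $\zeta^T=1$ and $\zeta\neq1$. The same expansion gives (F$_T^+$).

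*Part II: (c) implies (b).* Put $\theta_1(\xi):=\nu^\top x-\bar\lambda^\top\sum_i\frac iTH_i$. For any fixed $\gamma>0$, direct computation and $s\ge0$ give

$$\ell+\theta_1-\theta_1\circ F=L+\bar\lambda^\top s/T\ge L+\gamma|s|^2$$

on $\mathbb Z_T$ near $0$.

Let $(\mathcal A,\mathcal B)$ be the linearization of $F$. The solutions of $\zeta\xi=\mathcal A\xi+\mathcal Bu$ are given by $v=(x,u)\in\ker R_1(\zeta)$ and $H_i=\zeta^{i-T}Gv$. On these solutions, the Hessian form of $L+\gamma|s|^2$ equals

$$v^*Mv+2\gamma\,|1+\zeta+\dots+\zeta^{T-1}|^2\,|Gv|^2 .$$

By (c), the first term is positive wherever $v\ne0$ and the second term vanishes. By compactness, the sum is positive for all $\zeta\in\mathbb S$ and all such $v\neq0$ once $\gamma$ is large.

We use the strict Kalman–Yakubovich–Popov lemma (Rantzer, 1996, Thm. 2). It states that, if $\mathcal A$ has no eigenvalue on $\mathbb S$, a form with this positivity property becomes positive definite after adding
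$$\xi^\top\Theta\xi-(\mathcal A\xi+\mathcal Bu)^\top\Theta(\mathcal A\xi+\mathcal Bu)$$
for a suitable symmetric $\Theta$. Since $R_1$ has full row rank on $\mathbb S$, a preliminary linear feedback removes any eigenvalues on $\mathbb S$. Taylor's theorem now gives (b) with $\theta=\theta_1+\frac12\xi^\top\Theta\xi$. ∎

**Remark 1.** Part I with $c=0$ shows that, under Ass. 2, condition (F$_T$) is necessary for optimal operation at $z_s$. Hence (4) forces the frequency inequality on the whole circle, while a window of length $T$ tests only $T-1$ points of it.

## 4. Period locking

The neighborhood in Thm. 1 depends on $T$, and the theorem says nothing about the optimal regime when the test fails. This section addresses both points.

We first reduce (5) to an inequality for periodic sequences. Regard $w\in\mathbb Z^T$ as one period of a sequence with defects $d(w)$, and set

$$\Delta(w):=\|d(w)\|_1+\Big|\sum_jh(w_j)\Big|+\Big|\sum_j\ell(w_j)-T\ell_T\Big|.$$

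This function is Lipschitz and vanishes exactly on the tight optimal orbits. We write $z_{[k]}:=(z_k,\dots,z_{k+T-1})$ for the windows of a sequence.

**Lemma 1.** *Suppose there are $c_T,C_T>0$ such that every periodic sequence in $\mathbb Z$, of any period, satisfies*

$$\sum_k(\ell(z_k)-\ell_T)+C_T\big(\|d\|_1+\|s^-\|_1\big)\ge c_T\sum_k\Delta(z_{[k]})^2. \tag{6}$$

*Then the system is strictly $T$-dissipative.*

*Proof.* For $w\in\mathbb Z^T$, let $\iota(w)$ be the pair $(\xi,u)$ with $(x,u)=w_{T-1}$ and stored outputs $h(w_0),\dots,h(w_{T-2})$. If $\Delta(w)=0$, then $\iota(w)\in\mathcal O_T$. By compactness, there is a Lipschitz $\rho_T\in\mathcal K_\infty$ with
$$\rho_T(\operatorname{dist}(\iota(w),\mathcal O_T))\le c_T\Delta(w)^2.$$
Let $\sigma(\xi,u)$ denote the right-hand side of (5).

Take any periodic sequence $(\xi_k,u_k)\in\mathbb Z_T$, with jumps $j_k:=|\xi_{k+1}-F(\xi_k,u_k)|$. Then $|d_k|\le j_k$. Each output stored in $\xi_k$ differs from the corresponding true past output by at most $j_{k-1}+\dots+j_{k-T+1}$. Hence both $\|s^-\|_1$ and $\sum_k|(\xi_k,u_k)-\iota(z_{[k-T+1]})|$ are bounded by a constant times $\|j\|_1$. By (6), there is $C'>0$, independent of the sequence, such that

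$$\sum_k\big(\sigma(\xi_k,u_k)+C'j_k\big)\ge0. \tag{7}$$

Following the construction of potentials from cycle inequalities in Rockafellar (1966), define

$$\theta(\xi):=\inf\Big\{C'|\xi_0|+\sum_{k<K}\big(\sigma(\xi_k,u_k)+C'j_k\big)\Big\}.$$

The infimum is over $K\ge0$ and all chains with $(\xi_k,u_k)\in\mathbb Z_T$ for $k<K$ and $\xi_K=\xi$.

Redirecting the last jump to $\xi_0$ and using (7) gives $\theta(\xi)\ge-C'|\xi|$, so $\theta$ is finite. Moving the end point shows that $\theta$ is $C'$-Lipschitz. Appending a step without a jump gives (5). ∎

We now let the data depend on a parameter, such as a price or a physical constant.

**Assumption 3.** The maps $f,\ell,h$ depend smoothly on $(z,\alpha)$, where $\alpha$ is a finite-dimensional parameter. At $\alpha=0$, Ass. 2 and (Z) hold, and (4) holds with a smooth $\lambda$.

No growth rate is imposed on $\rho$. The case of interest is that $\alpha=0$ lies on the boundary of the region where (4) holds.

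The rank condition and (Z) at $\zeta=1$ make the stationarity system for the steady-state nonsingular. Its solution $(z_s,\nu,\bar\lambda)$ therefore continues smoothly in $\alpha$, and Ass. 2 and (Z) persist for small $\alpha$.

For each such $\alpha$, add a linear term of size $O(|\alpha|)$ to $\lambda$ so that $\nabla\lambda(x_s)=\nu$. Normalize $z_s=0$ and $\ell(0)=0$ as before. The rotated cost $\tilde\ell:=\ell+\bar\lambda^\top h+\lambda-\lambda\circ f$ then satisfies

$$\tilde\ell(0)=0,\qquad\nabla\tilde\ell(0)=0,\qquad\tilde\ell(z)\ge\rho(|z|)-\epsilon\quad\text{on }\mathbb Z, \tag{8}$$

where $\epsilon=\epsilon(\alpha)\to0$ as $\alpha\to0$. The forms $\tilde M:=\nabla^2\tilde\ell(0)$ and $M$ agree on $\ker R_1(\zeta)$ for every $\zeta\in\mathbb S$. We write $\tilde J(z):=\sum_k\tilde\ell(z_k)$.

In Sections 4 and 5, $c$ and $C$ denote positive constants that may change from line to line. They are independent of $T$, of the period, of small $\alpha$, and of the small numbers $r,r',\delta$ chosen below.

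The next lemma solves the problem with prescribed defects and outputs. Estimates of this kind are familiar from sensitivity analysis (Shin et al., 2022).

**Lemma 2.** *Let Ass. 3 hold. There are $r_0,b_0>0$ such that, for small $\alpha$, the set $\mathbb Z$ contains the ball of radius $r_0$ about $0$, and the following holds for every period. On $\{b:\|b\|_\infty\le b_0\}$ there is a smooth map $Z$ that commutes with time shifts and satisfies $\Phi(Z(b))=b$ and $\|Z(b)\|_\infty\le r_0$. With $V:=\tilde J\circ Z$:*

*(i) The maps $Z$ and $\nabla V$ vanish at $0$ and are $C$-Lipschitz in every norm $\|\cdot\|_q$.*

*(ii) If $\|z\|_\infty\le r_0$ and $\Phi(z)=b$, then $\tilde J(z)\ge V(b)+c\|z-Z(b)\|_2^2$.*

*Proof.* Write the equations $\nabla\tilde J(z)-D\Phi(z)^\top\mu=0$ and $\Phi(z)=b$ as
$$\mathcal L(z,\mu)+\mathcal N(z,\mu)=(0,b).$$
The linear part $\mathcal L$ has symbol

$$\begin{bmatrix}\tilde M&-R(\zeta)^*\\R(\zeta)&0\end{bmatrix},$$

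which is invertible on $\mathbb S$ by Ass. 2 and (Z). By (1), $\mathcal L^{-1}$ is bounded in every $\|\cdot\|_q$, uniformly in the period and in $\alpha$.

The remainder $\mathcal N$ acts separately at each time, and it vanishes at $0$ together with its derivative. For small $r_0$, the map $\mathcal L^{-1}\mathcal N$ is therefore $\frac12$-Lipschitz in every $\|\cdot\|_q$ on the set $\|(z,\mu)\|_\infty\le r_0$.

For small $b_0$, the contraction principle gives a unique solution $(Z(b),\mu(b))$ in this set. It is smooth in $b$, commutes with shifts by uniqueness, and is $C$-Lipschitz in every $\|\cdot\|_q$. The chain rule gives $\nabla V=\mu$, which proves (i).

By (Z) and compactness, there is $\gamma>0$ with $\tilde M+\gamma R^*R\succeq cI$ on $\mathbb S$. On $\|z\|_\infty\le r_0$, the Hessian of

$$z\mapsto\tilde J(z)-\langle\mu(b),\Phi(z)-b\rangle+\tfrac\gamma2\|\Phi(z)-b\|_2^2$$

differs from $\tilde M+\gamma R^*R$ by at most $Cr_0$ in the operator norm induced by $\|\cdot\|_2$. For small $r_0$, this function is uniformly strongly convex. It is stationary at $Z(b)$, which proves (ii). ∎

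**Theorem 2.** *Let Ass. 3 hold. For every $r>0$ there is $\alpha_0>0$ such that, for all $|\alpha|\le\alpha_0$ and all $T\ge1$, the system is locked and strictly $T$-dissipative. Every optimal orbit is tight and stays within distance $r$ of $z_s$.*

*Proof.* We may decrease $r$. We choose $r$, then $r'<r$, then $\delta<r$, and finally $\alpha_0$. None of these choices depends on $T$. In particular, $r$ is small enough that all arguments of $Z$ and $V$ below, which have sup norm at most $Cr$, lie in the domain of Lemma 2.

Let $z$ be any $K$-periodic sequence in $\mathbb Z$, with $\Phi(z)=(d,y)$ and slacks $s$. We prove (6).

*Part I: Removing large excursions.* An *excursion* is a maximal cyclic interval on which $|z_k|>r'$ and which contains a time with $|z_k|>r$. Let $N_E$ be the number of excursions and $E$ their union. Define $z'_k:=0$ on $E$ and $z'_k:=z_k$ elsewhere.

Then $\|z'\|_\infty\le r$ and $\Phi(z')=(d',\hat y)$, where $\hat y$ vanishes on $E$ and equals $y$ elsewhere. At times adjacent to an excursion we have $|z_k|\le r'$. Hence

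$$\|d'\|_1\le\|d\|_1+Cr'N_E .$$

The sequence $\hat z:=Z(0,\hat y)$ is a periodic orbit with $\|\hat z\|_\infty\le Cr$. It need not be feasible. Apply Lemma 2(ii) to $z'$, and then use Lemma 2(i) to replace $d'$ by $0$. This gives

$$\tilde J(z')\ge\tilde J(\hat z)+c\|z'-\hat z\|_2^2-C\|d'\|_1 .$$

Choose $r'$ with $Cr'\le\rho(r)/4$, and require $\epsilon\le\rho(r')/4$. Then $\tilde\ell(z_k)\ge\frac34\rho(|z_k|)$ on $E$, while $Cr'N_E\le\frac14\sum_{k\in E}\rho(|z_k|)$. Therefore

$$\tilde J(z)\ge\tilde J(\hat z)+\tfrac12\rho(r')\,\#E+c\|z'-\hat z\|_2^2-C\|d\|_1. \tag{9}$$

*Part II: Closing one window.* Let $\hat s$ be the slacks of $\hat z$, and put $g_k:=\hat x_{k+T}-\hat x_k$. We claim that, for a constant $C_1$ of the same kind as $C$,

$$e_k:=\tilde J(\hat z_{[k]})-T\ell_T+C_1\delta|\hat s_k|+C_1\min\{r,T\delta\}\,|g_k|\ge0. \tag{10}$$

Write $w:=\hat z_{[k]}$. Since $\ell_T\le\ell(0)=0$, we may assume $\tilde J(w)<0$. Then (8) gives $\sum_j\rho(|w_j|)\le T\epsilon$. Also,
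$$|w_j|\le\frac\delta2+r_0\,\frac{\rho(|w_j|)}{\rho(\delta/2)}.$$
For $\epsilon$ small in terms of $\delta$, we obtain

$$\|w\|_1\le T\delta,\qquad\|w\|_\infty\le\min\{Cr,T\delta\}. \tag{11}$$

Regard $w$ as a $T$-periodic sequence and let $b:=\Phi(w)$. Its only possible defect is $g_k$. Let $b'$ be obtained from $b$ by deleting this defect and adding $\hat s_k/T$ to every output. Then $Z(b')$ is a tight $T$-periodic orbit in $\mathbb Z$. Its rotated and original costs agree, so $V(b')\ge T\ell_T$.

For $q=1$ and $q=\infty$, both $\|b\|_q$ and $\|b'\|_q$ are at most $C\|w\|_q$. By Lemma 2(i), $\|\nabla V\|_q\le C\|w\|_q$ on the segment from $b$ to $b'$. Together with Lemma 2(ii), this yields

$$\tilde J(w)\ge V(b)\ge T\ell_T-C\|w\|_\infty|g_k|-C\|w\|_1\frac{|\hat s_k|}T .$$

Now (11) gives (10).

*Part III: Paying for all closings.* Since $Z$ commutes with the shift by $T$, Lemma 2(i) and (3) give

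$$\|g\|_1\le C\sum_k|\hat y_{k+T}-\hat y_k|\le C\|s\|_1+C\,\#E,\qquad\|\hat s\|_1\le\|s\|_1+CT\,\#E. \tag{12}$$

Sum (10) over $k$, divide by $T$, and insert (12). Bound the minimum in (10) by $r$ in front of $\|s\|_1$, and by $T\delta$ in front of $\#E$. The result is

$$\tilde J(\hat z)\ge K\ell_T+\frac{\|e\|_1}T-Cr\frac{\|s\|_1}T-C\delta\,\#E. \tag{13}$$

Let $\lambda_*>0$ be a lower bound for the components of $\bar\lambda$, valid for all small $\alpha$. Since $\sum_ks_k=-T\sum_ky_k$, undoing the rotation gives

$$\sum_k\ell(z_k)\ge\tilde J(z)+\lambda_*\frac{\|s\|_1}T-C\big(\|d\|_1+\|s^-\|_1\big). \tag{14}$$

The cost of the closings in (13) and the value of the slack in (14) carry the same factor $1/T$. Choose $r$ and $\delta$ so that the coefficients in (13) satisfy $Cr\le\lambda_*/2$ and $C\delta\le\rho(r')/4$. Combining (9), (13) and (14) gives

$$\begin{aligned}&\sum_k(\ell(z_k)-\ell_T)+C\big(\|d\|_1+\|s^-\|_1\big)\\&\qquad\ge\frac{\lambda_*}{2T}\|s\|_1+\frac{\|e\|_1}T+\frac{\rho(r')}4\#E+c\|z'-\hat z\|_2^2.\end{aligned} \tag{15}$$

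*Part IV: Conclusions.* The definition of $e_k$ gives
$$\Delta(\hat z_{[k]})\le C(e_k+|\hat s_k|+|g_k|).$$
Moreover, $\|z-\hat z\|_2^2\le2\|z'-\hat z\|_2^2+C\,\#E$. The function $\Delta$ is bounded and Lipschitz. By (12), $\sum_k\Delta(z_{[k]})^2$ is therefore at most a multiple of the right-hand side of (15), with a factor that does not depend on $z$ or $K$.

This proves (6). Lemma 1 gives strict $T$-dissipativity, and hence the lower bound $\ell_T$ for all feasible trajectories.

Finally, let $z$ be a feasible periodic orbit with average cost $\ell_T$. The left-hand side of (15) vanishes, so $s=0$, $E=\emptyset$ and $z=Z(0,y)$. By (3), $y$ is $T$-periodic, and hence so is $z$. It is tight, and $\|z\|_\infty\le r$. ∎

## 5. Global frequency test

By Thm. 2, the steady-state is optimal if and only if no small tight $T$-periodic orbit beats it. We now show that (F$_T$) decides this, including the case of equality. Let $\tilde M_0\succeq0$ be the value of $\tilde M$ at $\alpha=0$. Define the *critical frequencies* by

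$$\Omega:=\{\zeta\in\mathbb S:\ \ker\tilde M_0\cap\ker R_1(\zeta)\ne\{0\}\text{ at }\alpha=0\}.$$

**Assumption 4.** For some $a>0$, $\rho(t)\ge at^4$ for small $t$. Moreover, $\zeta_1\zeta_2\zeta_3\ne1$ for all $\zeta_1,\zeta_2,\zeta_3\in\Omega$.

For one critical pair $\{\zeta_0,\bar\zeta_0\}$, the second requirement is $\zeta_0^3\ne1$. In general it implies $1\notin\Omega$. Since $\Omega$ lies in the set where a matrix polynomial loses rank, it is then finite.

**Lemma 3.** *Let Ass. 3 and 4 hold. There are $r,\alpha_0,c>0$ such that, if $|\alpha|\le\alpha_0$, $T\ge1$ and (F$_T$) holds, every $T$-periodic orbit with $\|z\|_\infty\le r$ satisfies $\tilde J(z)\ge c\|z\|_4^4$.*

*Proof.* We separate the critical frequencies by a mode filter, as in the theory of amplitude equations (Schneider, 1994). We choose its width $\delta$ first, and then $r$ and $\alpha_0\le\delta$. Constants $C_\delta$ may depend on $\delta$.

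*Part I: Decomposition.* Let $P(\zeta)$ be the orthogonal projector onto $\ker R_1(\zeta)$. For $\zeta$ near $\Omega$ and small $\alpha$, let $P_c(\zeta)$ be the spectral projector of $P\tilde MP+I-P$ for its eigenvalues near zero. It is smooth in $(\zeta,\alpha)$, satisfies $PP_c=P_c$, and commutes with $P\tilde MP$. For $\zeta\in\Omega$ and $\alpha=0$, its range is $\ker\tilde M_0\cap\ker R_1(\zeta)$.

Fix an open neighborhood $U$ of $\Omega$, invariant under conjugation, on which $P_c$ is defined and in which no three points have product one. We will use the following consequence.

> (N) A constant trilinear form, evaluated on three $T$-periodic sequences with frequencies in $U$, sums to zero over a period.

Let $\varphi:\mathbb S\to[0,1]$ be smooth and invariant under conjugation, with $|\varphi'|\le C/\delta$. Let it equal one within distance $\delta$ of $\Omega$ and vanish beyond distance $2\delta$. Put

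$$v:=\varphi P_cz,\qquad w:=z-v=w'+w'',$$

where $w'$ has its frequencies outside $U$ and $w''$ has its frequencies in $U$. All these sequences are real. On the support of $\varphi$ we have $|\tilde MP_c|\le C\delta$. Hence (1) gives

$$\|v\|_q\le C\|z\|_q,\qquad\|\tilde Mv\|_4+\|\tilde M_0v\|_4\le C\delta\|z\|_4. \tag{16}$$

Let $f_{\rm nl}(z):=f(z)-Ax-Bu$. Since $z$ is an orbit and $R_1v=0$, we have $R_1w=R_1z=-f_{\rm nl}(z)$. Thus $\|R_1w\|_2\le C\|z\|_4^2$.

For small $\alpha$, the matrix $\tilde M_0+R_1^*R_1$ is uniformly positive definite outside $U$. At distance at least $\delta$ from $\Omega$, it is positive definite with a bound depending on $\delta$. Within distance $\delta$, the projector $P_c$ annihilates the Fourier coefficients of $w$, and $\tilde M_0+R_1^*R_1+P_c$ is uniformly positive definite. With

$$Y:=\langle w,\tilde M_0w\rangle+\|z\|_4^4,$$

Parseval's identity therefore gives

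$$\|w'\|_2^2\le CY,\qquad\|w\|_2^2\le C_\delta Y. \tag{17}$$

We call a term *negligible* if its modulus is at most $(C\delta+C_\delta(r+|\alpha|))Y$.

*Part II: Expansion of the cost.* With symmetric multilinear forms $\tau_3,\tau_4$, write
$$\tilde\ell(z)=\tfrac12z^\top\tilde Mz+\tau_3[z^3]+\tau_4[z^4]+O(|z|^5).$$
The sum of the remainders is negligible. For the quadratic term,

$$\langle z,\tilde Mz\rangle=\langle w,\tilde Mw\rangle+\langle v,\tilde M(2Pz-v)\rangle+2\langle\tilde Mv,(I-P)z\rangle. \tag{18}$$

In terms of the unitary Fourier coefficients $z^\zeta$, the middle term equals

$$\sum_{\zeta^T=1}\big(2\varphi(\zeta)-\varphi(\zeta)^2\big)\,(P_cz^\zeta)^*\tilde M\,P_cz^\zeta .$$

It is nonnegative by (F$_T$), because $\varphi(1)=0$.

The last term of (18) equals $-2\langle\eta,f_{\rm nl}(z)\rangle$, where $\eta:=(R_1R_1^*)^{-1}R_1\tilde Mv$. The sequence $\eta$ has its frequencies in $U$, and it satisfies $\|\eta\|_4\le C\delta\|z\|_4$ and $\|\eta\|_\infty\le Cr$. Insert $z=v+w$ into the quadratic part of $f_{\rm nl}$. By (N), the contributions of $(v,v)$ and $(v,w'')$ vanish. What remains is bounded by

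$$C\big(\delta\|z\|_4^2\|w'\|_2+r\|w\|_2^2+\delta\|z\|_4^4\big),$$

which is negligible by (17).

Similarly, (N) and (16) give

$$\sum\tau_3[z^3]=3\sum\tau_3[v,v,w']+O(r\|w\|_2^2),$$

$$\sum\tau_4[z^4]=\sum\tau_4[v^4]+O(r\|w\|_2\|z\|_4^2).$$

The last error bound also holds for $\|z\|_4^4-\|v\|_4^4$.

In the retained terms, replace $\tilde M,\tau_3,\tau_4$ by their values at $\alpha=0$. Also replace $v$ by its pointwise orthogonal projection $\bar v$ onto $\ker\tilde M_0$. By (16), $\|v-\bar v\|_4\le C\delta\|z\|_4$, so these changes are negligible. Up to negligible terms, we have $\|\bar v\|_4^4=\|z\|_4^4$ and

$$\tilde J(z)\ge\tfrac12\langle w'',\tilde M_0w''\rangle+\sum_k\mathcal G(\bar v_k,w_k'), \tag{19}$$

where, with all coefficients taken at $\alpha=0$,
$$\mathcal G(v,w):=\tfrac12w^\top\tilde M_0w+3\tau_3[v,v,w]+\tau_4[v^4].$$

*Part III: Positivity.* Let now $v\in\ker\tilde M_0$ and $w$ be real vectors. At $\alpha=0$ and for small $t$,

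$$a|tv+t^2w|^4\le\tilde\ell(tv+t^2w)=t^3\tau_3[v^3]+t^4\mathcal G(v,w)+O(|t|^5).$$

Adding the inequalities for $t$ and $-t$, and letting $t\to0$, gives $\mathcal G(v,w)\ge a|v|^4$. For a fixed $\beta<1$ close to one,

$$\begin{aligned}\mathcal G(v,w)&=\beta^{-1}\mathcal G(v,\beta w)+\tfrac{1-\beta}2w^\top\tilde M_0w-(\beta^{-1}-1)\tau_4[v^4]\\&\ge c\big(|v|^4+w^\top\tilde M_0w\big).\end{aligned}$$

Thus (19) gives $\tilde J(z)\ge(c-C\delta-C_\delta(r+|\alpha|))Y$. Choosing $\delta$ small, and then $r$ and $\alpha_0$, proves the lemma. ∎

**Theorem 3.** *Let Ass. 3 and 4 hold. There is $\alpha_0>0$ such that, for all $|\alpha|\le\alpha_0$ and all $T\ge1$, the following are equivalent.*

*(a) The system is optimally operated at $z_s$.*

*(b) The system is strictly $T$-dissipative at $z_s$.*

*(c) Condition (F$_T$) holds.*

*If they fail, a nonconstant tight $T$-periodic orbit has the least average cost among all feasible trajectories.*

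*Proof.* Summation shows that (b) implies (a), and Remark 1 shows that (a) implies (c).

Assume (c), and apply Thm. 2 with the radius $r$ of Lemma 3. Every optimal orbit $z$ is tight and satisfies
$$0\ge T\ell_T=\tilde J(z)\ge c\|z\|_4^4.$$
Hence $z=0$, and Thm. 2 gives (b).

If (a) fails, locking gives $\ell_T<0$. By Part IV of the proof of Thm. 2, a constant optimal orbit would equal $Z(0,0)=0$. Every optimal orbit is therefore nonconstant. ∎

## 6. Locking at high prices

The closing argument also applies far from condition (4), provided that the output determines the trajectory. In this section, $|\cdot|$ is the 1-norm. Stable invertibility means the following.

**Assumption 5.** The set $h(\mathbb Z)$ is a box containing $0$. Every periodic sequence in this box is the output of an orbit in $\mathbb Z$ with the same period. There is $\Gamma$ such that any two sequences $z,z'$ in $\mathbb Z$ with a common period satisfy

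$$\|z-z'\|_1\le\Gamma\|\Phi(z)-\Phi(z')\|_1 .$$

For example, let $h(z)=u$ and $\mathbb Z=\mathbb X\times\mathbb U$, where $\mathbb U$ is a box containing $0$. Then Ass. 5 holds if the maps $f(\cdot,u):\mathbb X\to\mathbb X$ are uniform contractions in some norm.

**Theorem 4.** *Let Ass. 5 hold. Let $\ell=\ell^0-\kappa^\top h$, where $\ell^0$ has Lipschitz constant $L_0$ on $\mathbb Z$ and*

$$\min_i\kappa_i>\kappa_*:=L_0\Gamma(1+2\Gamma).$$

*Then, for every $T\ge1$, the system is locked and strictly $T$-dissipative, and all optimal orbits are tight. If, moreover, $f$ and $h$ are linear, $\ell$ is a quadratic polynomial and $0$ is interior to $\mathbb Z$, then the system is optimally operated at $0$ if and only if (F$_T$) holds with $M=\nabla^2\ell$.*

*Proof.* Let $z$ be a periodic sequence in $\mathbb Z$, and let $\hat z$ be the orbit with the same output. Then $\|z-\hat z\|_1\le\Gamma\|d\|_1$. Put $g_k:=\hat x_{k+T}-\hat x_k$. Comparing $\hat z$ with its shift by $T$ and using (3) gives $\|g\|_1\le2\Gamma\|s\|_1$.

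Consider the window $\hat z_{[k]}$. In each output component, move the entries that have the sign of their sum towards zero until the sum vanishes. The outputs stay in the box, and the total change is $|s_k|$. The corresponding $T$-periodic orbit is tight and lies within $\|\cdot\|_1$-distance $\Gamma(|g_k|+|s_k|)$ of the window. Hence

$$e_k:=\sum_{j=k}^{k+T-1}\ell^0(\hat z_j)-T\ell_T+L_0\Gamma(|g_k|+|s_k|)\ge0 .$$

Sum over $k$ and use $\sum_ks_k=-T\sum_ky_k$. For a constant $C$ independent of $z$, we obtain

$$\sum_k(\ell(z_k)-\ell_T)+C\big(\|d\|_1+\|s^-\|_1\big)\ge\frac{\|e\|_1+(\min_i\kappa_i-\kappa_*)\|s\|_1}T. \tag{20}$$

We have $\Delta(\hat z_{[k]})\le C(e_k+|g_k|+|s_k|)$, and $\Delta$ is bounded and Lipschitz. Thus (20) implies (6), and Lemma 1 applies.

By (20), a feasible periodic orbit with average cost $\ell_T$ has $s=0$. Its output is $T$-periodic, and by Ass. 5 so is the orbit.

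In the linear-quadratic case, Ass. 5 with period one shows that $R(1)$ is injective. The tight $T$-periodic orbits are therefore exactly the real sequences in $\mathbb Z$ of the form
$$z_k=\sum_{\zeta^T=1,\ \zeta\ne1}v_\zeta\zeta^k,\qquad v_\zeta\in\ker R_1(\zeta).$$
Their average cost is $\ell(0)+\frac12\sum_\zeta v_\zeta^*Mv_\zeta$. Since $0$ is interior to $\mathbb Z$, we get $\ell_T=\ell(0)$ if and only if (F$_T$) holds. ∎

If $T'$ divides $T$, every trajectory feasible for $T'$ is feasible for $T$. The set of windows for which a given steady-state is optimal is therefore closed under taking divisors. For finite nonempty sets there is no other restriction.

**Corollary 1.** *Let $\mathcal T\subset\mathbb N$ be finite, nonempty and closed under taking divisors. There is a linear-quadratic problem with box constraints and $m=p=1$ that is optimally operated at $0$ exactly for $T\in\mathcal T$.*

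*Proof.* Let $Q(\zeta)=\sum_{i=0}^nQ_i\zeta^i$ be the product of the cyclotomic polynomials with orders in $\mathcal T$. Let the state store the last $n$ inputs, and take $\mathbb Z=[-1,1]^{n+1}$ and $h=u$. This system satisfies Ass. 5. Choose

$$\ell(z_k)=\tfrac12u_k^2-\Big(\sum_iQ_iu_{k-i}\Big)^2-\kappa u_k,\qquad\kappa>\kappa_* .$$

Condition (F$_T$) says that $|Q(\zeta)|^2\le\frac12$ at all nontrivial $T$-th roots of unity. For $T\in\mathcal T$, the polynomial $Q$ vanishes at these roots. For $T\notin\mathcal T$, its product over the primitive $T$-th roots is a nonzero integer, so one factor has modulus at least one. Thm. 4 gives the claim. ∎

**Remark 2.** Locking can fail at low prices. Take $f(z)=h(z)=u$, $\mathbb Z=[-1,1]^2$, $\ell=xu-\kappa u$ and $T=3$. Since $u_0u_1+u_1u_2+u_2u_0\ge-1$ on the cube, $\ell_3\ge-\frac13$ for $\kappa\ge0$. The input alternating between $\frac12$ and $-1$ is feasible and has average cost $-\frac12+\frac\kappa4$. This is smaller for $0\le\kappa<\frac23$.

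## 7. Stability results

Under Thm. 2 or Thm. 4, an optimal regime is found by minimizing over $T$-periodic orbits subject to $p$ output inequalities. No search over periods is needed. Let $z^\star$ be an optimal orbit, and fix a horizon $N\ge1$.

At time $t$, the EMPC scheme minimizes $\sum_{k<N}\ell(z_k)$ from the current extended state $\xi(t)$, subject to $x_N=x^\star_{t+N}$. The prediction, continued by the inputs $u^\star_{t+N},u^\star_{t+N+1},\dots$, must remain in $\mathbb Z_T$. The continuation adds only $T-1$ nontrivial window constraints. The first input is then applied.

For constant $z^\star$, this is a terminal equality version of the scheme of Müller et al. (2014). Given (5), the usual argument (Angeli et al., 2012; Zanon et al., 2017) applies.

**Theorem 5.** *Let the system be strictly $T$-dissipative, and let the scheme be feasible at $t=0$. Then it stays feasible, $(\xi(t),u(t))$ converges to $\mathcal O_T$, and the closed-loop average cost is $\ell_T$.*

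*Suppose further that the system is strictly $T$-dissipative at $z_s$, and that the optimal value satisfies $J_N^*(\xi)-N\ell(z_s)\le\gamma_V(|\xi-\xi_s|)$ on its feasible set for some $\gamma_V\in\mathcal K_\infty$. Then $\xi_s$ is asymptotically stable on that set.*

*Proof.* The shifted prediction is feasible at the next step. The optimal values $J_t$ therefore satisfy

$$J_{t+1}\le J_t-\ell(z(t))+\ell(z^\star_{t+N}).$$

They are bounded, and $z^\star$ has average cost $\ell_T$. Hence $\sum_{t<K}(\ell(z(t))-\ell_T)$ is bounded above, uniformly in $K$. By (5), it is at least
$$\sum_{t<K}\rho_T\big(\operatorname{dist}((\xi(t),u(t)),\mathcal O_T)\big)$$
minus a constant. This proves the first part.

For the second part, put
$$W(\xi):=J_N^*(\xi)-N\ell(z_s)+\theta(\xi)-\theta(\xi_s).$$
The continued prediction reaches $\xi_s$ after at most $N+T$ steps. Summing (5) along it gives $W(\xi)\ge\rho_T(|\xi-\xi_s|)$. The hypothesis and the Lipschitz continuity of $\theta$ give a $\mathcal K_\infty$ upper bound. Finally, the decrease inequality and (5) give
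$$W(\xi(t+1))\le W(\xi(t))-\rho_T(|\xi(t)-\xi_s|).$$
Thus $W$ is a Lyapunov function. ∎

Rosenfelder et al. (2020) conjectured stability of the scheme with terminal conditions in the setting of (4). For the terminal equality constraint, and under the stated bound on $J_N^*$, Thms. 3 and 5 give stability whenever the steady-state is optimal. This includes parameters for which (4) is false.

## 8. Example

Consider the controlled Hénon map

$$x_1^+=x_2,\qquad x_2^+=-x_1+x_2^2+u,\qquad\mathbb Z=[-1,1]^2\times[-3,3],$$

where subscripts now denote components. Fix any $\kappa>0$ and let

$$h=x_2,\qquad\ell=u^2+x_2^4-\alpha x_2^2-\kappa x_2 .$$

**Assumptions.** For every $\alpha$, the origin is stationary with $\bar\lambda=\kappa$ and $\nu=0$. For $\zeta=e^{i\omega}$, the space $\ker R_1(\zeta)$ is spanned by $v=(\zeta^{-1},1,2\cos\omega)$. Since $Gv=1$, the square matrix $R(\zeta)$ is invertible. Thus Ass. 2 and (Z) hold.

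At $\alpha=0$, the storage function $\lambda=\frac12x_1^4$ gives $\tilde\ell=u^2+\frac12(x_1^4+x_2^4)$. In general,
$$v^*Mv=2(4\cos^2\omega-\alpha).$$
Hence $\Omega=\{\pm i\}$, and Ass. 3 and 4 hold.

**Optimal operation.** By Thm. 3, there is $\alpha_0\in(0,1]$ such that the following classification is exact for all $0<\alpha\le\alpha_0$ and all $T$.

| Window | The steady-state is globally optimal |
|---|---|
| $T$ odd | if and only if $\sqrt\alpha\le2\sin\frac{\pi}{2T}$ |
| $T\equiv2\pmod4$ | if and only if $\sqrt\alpha\le2\sin\frac{\pi}{T}$ |
| $T\equiv0\pmod4$ | never |

In all remaining cases, a nonconstant $T$-periodic orbit is optimal.

The last row shows that (4) fails for every such $\alpha$. Nevertheless, the steady-state is optimal for some windows of length about $2\pi/\sqrt\alpha$. For small $\alpha$, it is optimal for $T=5,6,7$ but not for $T=4$ or $T=8$. The transitions in the first two rows occur at windows that diverge as $\alpha\to0$, so describing them requires the uniformity in $T$ of Thms. 2 and 3.

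## 9. Conclusion

At a regular interior steady-state with positive multipliers, a transient average constraint reduces the frequency test for local optimality to the zero dynamics and the $T$-th roots of unity. For small perturbations under Ass. 3, and for stably invertible systems at high prices, optimal operation is $T$-periodic for every window. Under Ass. 3 and 4, and in the linear-quadratic case of Thm. 4, the test decides global optimality of the steady-state.

The perturbation bound $\alpha_0$ is not explicit, and Remark 2 shows that locking is not universal. We have not analyzed the closed loop without terminal constraints in the periodic regime.
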